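# The Price of Learning an Augmentation Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformed Risk Minimization (TRM) learns a predictor together with a distribution $Q$ of data augmentations. We determine, for squared loss, how much is lost by learning $Q$ instead of knowing it, when $Q$ ranges over *all* distributions on the transformations. The price is of order $(1+\mathrm{KL}(Q\|P))\log N/n$, where $P$ is a prior, $n$ is the sample size and $N$ is the dimension of the action. In fixed-design regression, TRM itself attains this price, with leading constant arbitrarily close to one, once it also penalizes the probability that two augmented views coincide. In random design, one estimator attains the minimax risk of a learner who knows $Q$, up to a constant factor and the same price. This holds for every bounded, symmetric, convex class closed under averaging, and for every approximate symmetry in a compact group. The price cannot be improved. Finally, if $Q$ is judged by averaging predictions instead of losses, the price rises to $n^{-2/3}$.

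## 1 Introduction

Data augmentation helps when the transformations suit the task, and it is often unknown which ones do. Chatzipantazis et al. (2023) proposed letting the data decide. Their TRM framework minimizes the augmented loss over both a predictor and a distribution $Q$ of transformations, with the PAC-Bayes regularizer $\mathrm{KL}(Q\|P)$.

They proved two results. The first is a zero-gap theorem for the population risk, where there is no variance to reduce and the identity is already optimal. The second is a generalization bound whose model-complexity term is the same for every $Q$. Neither shows that a learned augmentation brings the benefit of a known one.

Our goal is a guarantee that does. We want it to be:

1. *Competitive*: the benchmark is a learner who is told the best $Q$.
2. *Unrestricted*: $Q$ may be any distribution, and the data need only be approximately invariant under it.
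3. *Sharp*: no method can pay less.

The difficulty is the size of the search space. The distributions on $M$ transformations form a simplex of dimension $M-1$. General convex aggregation over such a simplex costs $\sqrt{\log M/n}$, which can erase the gain from augmentation. We show that the true cost is $1/n$ times logarithms. Our contributions are:

1. We give a regularizer with which TRM matches the best fixed augmentation (Theorem 3.1). The proof rests on a new uniform inequality for Gaussian vectors over convex hulls of contractions.
2. We prove an oracle inequality for arbitrary bounded hypothesis spaces (Theorem 4.1). From it we derive a finite-sample zero-gap theorem, whose benchmark is the minimax risk with $Q$ known (Theorem 4.2).
3. We prove matching lower bounds (Theorem 5.1). They also show that the transformed risk, introduced for its convenient gradients, has a statistical advantage over the risk of the averaged predictor.

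## 2 Transformed Risk Minimization

### 2.1 Preliminaries

A group $G$ with identity $e$ acts on an input space $\mathcal X$. Inputs have law $\mu$, the norm of $L^2(\mu)$ is $\|\cdot\|$, and $f$ is the regression function. For a function $h$ and a distribution $Q$ on $G$, write
$$h_g(x)=h(gx),\qquad h_Q=\mathbb E_{g\sim Q}h_g .$$
The excess transformed risk under squared loss is
$$\mathcal L(h,Q)=\mathbb E_{g\sim Q}\|h_g-f\|^2=\|h_Q-f\|^2+V(h,Q),\qquad V(h,Q)=\mathbb E_{g\sim Q}\|h_g-h_Q\|^2 .$$
Thus $\mathcal L$ bounds the ordinary excess risk of the test-time average $h_Q$. We call $V$ the *Jensen gap*.

We fix a prior $P$ on $G$ and put $\kappa(Q)=1+\mathrm{KL}(Q\|P)$. We write $A_gu=u_g$ and $A_Q=\mathbb E_QA_g$. The Euclidean norm is $|\cdot|$, and $C,C_0,C_1,\dots$ are absolute constants.

### 2.2 Two sampling models

**Fixed design.** The set $\mathcal X$ has $n\ge3$ points, $\mu$ is uniform, and $G$ is a group of permutations of $\mathcal X$. We observe $y=f+\sigma\xi\in\mathbb R^n$, with $\xi$ standard Gaussian and $\sigma>0$ known.

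**Random design.** We observe $n$ independent pairs $(X_i,Y_i)$, with $X_i\sim\mu$ and $|Y_i|\le1$. The group is compact and metrizable, with Haar probability $U$. It acts measurably on the standard Borel space $\mathcal X$ and preserves a $\sigma$-finite measure $\lambda$.

The marginal $\mu$ has a density $p$ with respect to $\lambda$. It is known to the learner, but it need not be invariant. We measure its departure from invariance by Hellinger distance:
$$\eta(g)=\|A_g\sqrt p-\sqrt p\|_{L^2(\lambda)},\qquad \eta(Q)^2=\mathbb E_Q\,\eta(g)^2 .$$

## 3 A Regularizer that Matches the Best Augmentation

This section uses the fixed design. Every function $h:\mathcal X\to\mathbb R$ is allowed as a predictor, so all generalization must come from augmentation.

### 3.1 The risk of a fixed distribution

The empirical transformed risk is
$$R_{TRM,n}(h,Q)=\frac1n\sum_x\mathbb E_Q\big(h(gx)-y(x)\big)^2=\frac1n\big(|h|^2-2\langle A_Qh,y\rangle+|y|^2\big).$$
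For fixed $Q$, its minimizer is $\hat h_Q=A_Q^\top y$. Put $b(Q)=|f|^2-|A_Q^\top f|^2$. Then $n\mathcal L(h,Q)=|h-A_Q^\top f|^2+b(Q)$, so augmenting with $Q$ has expected excess transformed risk exactly
$$\rho(Q)=\frac{b(Q)}n+\sigma^2\,\mathrm{coll}(Q),\qquad \mathrm{coll}(Q)=\frac{\|A_Q\|_F^2}{n}=\Pr(gX=g'X).$$
Here $X\sim\mu$ and $g,g'\sim Q$ are independent. The *collision probability* $\mathrm{coll}(Q)$ is the fraction of the noise that survives augmentation.

### 3.2 Learning the distribution

For $\gamma\in(0,1/2)$ and a sufficiently large absolute constant $C_0$, define
$$\mathrm{Reg}(Q)=\sigma^2\Big[(2+\gamma)\,\mathrm{coll}(Q)+\frac{C_0}{\gamma^3}\,\frac{\kappa(Q)\log n}{n}\Big].$$

**Theorem 3.1 (TRM matches the best augmentation).** *Let $(\hat h,\hat Q)$ minimize $R_{TRM,n}(h,Q)+\mathrm{Reg}(Q)$ over all predictors and all distributions. For every $f$,*
$$\mathbb E\,\mathcal L(\hat h,\hat Q)\le\inf_Q\Big\{(1+4\gamma)\,\rho(Q)+\frac{C\sigma^2}{\gamma^3}\,\frac{\kappa(Q)\log n}{n}\Big\}.$$

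The theorem remains true if $\kappa(Q)$ is replaced throughout by an upper bound. With $M$ candidate transformations and a uniform prior, we may use the constant $1+\log M$. The collision penalty alone then competes with the entire simplex, at price $\log M\log n/n$.

For example, let the coordinate permutations act on $\{0,1\}^d$. Then $n=2^d$, and competing with every distribution on the $d!$ permutations costs $O(d^2\log d/2^d)$. No validation set is needed, and two augmented views give an unbiased estimate of $\mathrm{coll}(Q)$.

The proof is in Appendices A.2 and A.3. It has four steps:

1. **Multiscale description.** We describe $A_Q$ at successively finer accuracies. Information projections make the costs telescope, so $\mathrm{KL}(Q\|P)$ is charged once instead of once per scale.
2. **Spectral layers.** We split the range of $A_Q$ into orthogonal layers, each of which needs only one accuracy.
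3. **Uniform control of the noise.** Summing over layers bounds $|A_Q^\top\xi|$ for all $Q$ at once.
4. **PAC-Bayes for the cross term.** The interaction of signal and noise is absorbed by the bias $b(Q)$.

## 4 Zero Gap from Finite Samples

We now use the random design. Let $\mathcal H$ be a class of functions bounded by one.

Fix $N\ge3$ such that some closed invariant subspace $\mathcal W\subseteq L^2(\lambda)$ satisfies two conditions:

- every $h\sqrt p$, $h\in\mathcal H$, is within $n^{-1/2}$ of $\mathcal W$;
- the inequivalent irreducible constituents of $\mathcal W$ have total dimension at most $N$.

For a finite group, $N=\max(3,|G|)$ always works. For a Lie group, suppose the maps $g\mapsto A_g(h\sqrt p)$ are uniformly Lipschitz. Truncating the Casimir operator and applying Weyl's law then gives $\log N=O(\dim G\cdot\log n)$ for large $n$.

### 4.1 Arbitrary hypothesis spaces

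A set is $\delta$-separated if its points are at distance at least $\delta$ from one another. Let $D(Q,\varepsilon)$ be the supremum, over $r\ge\varepsilon$ and $h_0\in L^2(\mu)$, of the logarithm of the size of an $r/8$-separated subset of
$$\{h_Q:\ h\in\mathcal H,\ \|h-h_0\|\le r\}.$$
Put $\varepsilon_n(Q)=\inf\{\varepsilon>0: D(Q,\varepsilon)\le n\varepsilon^2\}$. This is a local-entropy rate for the *averaged* class, so it reflects the benefit of augmentation. Define the cost
$$c(h,Q)=\|h_Q-h\|^2+\eta(Q)^2+\varepsilon_n(Q)^2+\sqrt{\frac{V(h,Q)\kappa(Q)}n}+\frac{\kappa(Q)\log N}n .$$

**Theorem 4.1 (Oracle inequality).** *There is an estimator $\hat f$, depending only on the sample, the action, $\mathcal H$, $\mu$, $P$ and $N$, such that for every $f$,*
$$\mathbb E\|\hat f-f\|^2\le C\inf_{h\in\mathcal H,\,Q}\big\{\|h-f\|^2+c(h,Q)\big\}.$$

The proof is in Appendix A.4. No convexity or invariance of $\mathcal H$ is required.

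Since $\sqrt{V\kappa/n}\le V+\kappa/n$, we have
$$c(h,Q)\le \mathbb E_Q\|h_g-h\|^2+\eta(Q)^2+\varepsilon_n(Q)^2+\frac{2\kappa(Q)\log N}{n}.\tag{1}$$
At $h=f$, the first term on the right is the excess transformed risk $\mathcal L(f,Q)$.

### 4.2 Matching a learner who knows the distribution

For a pair $(Q,\tau)$ with $\eta(Q)^2\le\tau$, let
$$\mathcal H(Q,\tau)=\{h\in\mathcal H:\ \mathbb E_Q\|h_g-h\|^2\le\tau\}.$$
For binary labels and $\tau=0$, membership of $f$ is exactly the distributional invariance studied by Chatzipantazis et al. For $\tau>0$, it is an approximate version.

Let $M_n(Q,\tau)$ be the minimax value of $\mathbb E\|\tilde f-f\|^2$ over data distributions with marginal $\mu$ and $f\in\mathcal H(Q,\tau)$. The estimator $\tilde f$ may know $Q$ and $\tau$, and may use them in any way.

To include singular distributions, fix a measurable set $B\subseteq G$ of positive Haar measure such that
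$$\eta(g)\le n^{-1/2},\qquad \|h_g-h\|\le n^{-1/2}\qquad(g\in B,\ h\in\mathcal H).$$
Put $K_n=\log(1/U(B))$. If there is no such set, put $K_n=\infty$. A finite group allows $K_n=\log|G|$. In the Lie case above, $K_n=O(\dim G\cdot\log n)$ if $g\mapsto A_g\sqrt p$ is also Lipschitz.

**Theorem 4.2 (Finite-sample zero gap).** *Suppose that $\mathcal H$ is convex, $\mathcal H=-\mathcal H$, and $h_Q\in\mathcal H$ for all $h\in\mathcal H$ and all $Q$. Let $\hat f$ be the estimator of Theorem 4.1 with $P=(\delta_e+U)/2$. Then, for all $(Q,\tau)$ with $\eta(Q)^2\le\tau$ and all $f\in\mathcal H(Q,\tau)$,*
$$\mathbb E\|\hat f-f\|^2\le C\,M_n(Q,\tau)+C\,\frac{\big(1+\min\{\mathrm{KL}(Q\|U),K_n\}\big)\log N}{n}.$$

The proof is in Appendix A.5. Closure under averaging is also a hypothesis of the population theory of Chatzipantazis et al. It holds, for example, for bounded Lipschitz balls under isometric actions.

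The price is $O(\log^2|G|/n)$ for every finite group and $O((\dim G\cdot\log n)^2/n)$ in the Lie case. Whenever the informed minimax risk exceeds this level, knowing the augmentation is worth at most a constant factor.

## 5 Lower Bounds

In this section $\mathcal X$ is finite, $\mu$ is uniform, and $\mathcal H$ consists of all functions bounded by one. The statements hold in both sampling models, with $\sigma=1$ in the fixed design.

**Theorem 5.1 (The prices are optimal).**

**(a)** *Let $k\ge16$, $1\le d\le2^k$ and $n\ge dk$. There are an action on $d2^{k+1}$ points and pairs $(f_u,Q_u)$ with $f_u\in\mathcal H(Q_u,0)$ and $\mathrm{KL}(Q_u\|U)=d\log2$, such that $M_n(Q_u,0)\le2d/n$ in the random design and $\rho(Q_u)=2d/n$ in the fixed design. Every estimator satisfies*
$$\max_u\mathbb E\|\hat f-f_u\|^2\ge\frac{dk}{512\,n}.$$

**(b)** *For each integer $\Lambda\ge2$ and infinitely many $n$, there are an action on $n$ points, a prior $P$ and pairs $(f_J,Q_J)$ with*
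$$\mathrm{KL}(Q_J\|P)\le\log\Lambda,\qquad \varepsilon_n(Q_J)^2+\mathrm{coll}(Q_J)\le\frac Cn,\qquad \|A_{Q_J}f_J-f_J\|^2\le\Lambda^{-4/3}n^{-2/3}.$$
*The matrices $A_{Q_J}$ are symmetric. Every estimator satisfies*
$$\max_J\mathbb E\|\hat f-f_J\|^2\ge\frac{\Lambda^{-1/3}n^{-2/3}}{256}.$$

The proof is in Appendix A.6.

In (a), we may take $N=|\mathcal X|$, and then $dk$ has order $\kappa\log N$. The ratio of the lower bound to the informed risk grows with $k$, so no leading constant can compensate for a smaller price. The examples are subgroups. In the worst case, therefore, an arbitrary distribution is no harder to learn than an exact symmetry.

Part (b) concerns the ordinary risk $\|A_Q^\top f-f\|^2+\mathrm{coll}(Q)$ of $\hat h_Q$. Since $\Lambda$ is arbitrary, competing with any fixed multiple of this risk costs order $n^{-2/3}$, even at bounded KL divergence. It also shows that the Jensen gap cannot be removed from Theorem 4.1.

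The exponent $2/3$ is exact in the random design. If $\mu$ is invariant, then $V(h,Q)\le2\langle h,h-h_Q\rangle\le2\|h_Q-h\|$. Young's inequality gives
$$\sqrt{V\kappa/n}\le\|h_Q-h\|^2+C(\kappa/n)^{2/3},$$
so Theorem 4.1 attains it.

## 6 Related Work

**Learning augmentations.** Benton et al. (2020) and Immer et al. (2022) learn augmentation parameters during training. Chatzipantazis et al. (2023) introduced the objective and the KL regularizer from which we start.

**Known invariances.** Chen et al. (2020), Shao et al. (2022) and Tahmasebi and Jegelka (2023) quantify the gain from given transformations. Tahmasebi, Weber and Jegelka (2026) show that a sampled subset of a known group retains this gain. Like them, we use operator-norm sampling in the tradition of Alon and Roichman (1994).

**Unknown invariances.** The closest results concern exact subgroups. Christie and Aston (2024) treat smooth nonparametric regression. Soleymani et al. (2026) give an efficient algorithm for bounded-index subgroups of a finite group, with minimax guarantees for finite-dimensional features. Our results cover arbitrary distributions, approximate invariance and general classes, and identify the price. For finite groups, one could also enumerate Cayley sparsifiers (Hsieh et al., 2025; Basu et al., 2026). That route gives a price polylogarithmic in $|G|$, which does not adapt to $\mathrm{KL}(Q\|P)$ or $N$.

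**Aggregation.** The collision penalty is analogous to that of Mallows (1973). Tsybakov (2003) determined the rates of convex aggregation, and Bellec (2018) studied aggregation of affine estimators. Our use of local entropy follows Le Cam (1973), Birgé (1983), Yang and Barron (1999) and, for convex classes, Neykov (2023).

**Uniform Gaussian inequalities.** Lemma A.1 is a relative-entropy form of Maurey's empirical method (Pisier, 1981). Combining Maurey's method with the chaos bound of Krahmer et al. (2014) and Dudley's integral would lose a further factor $\log^2 n$ in the price. Our spectral layers are a matrix analogue of the level sets of Haviv and Regev (2016).

## 7 Conclusion

An augmentation distribution can be learned at an additive price of order $\kappa(Q)\log N/n$, and in general no less. The collision probability accounts for the benefit of a distribution, and the KL divergence accounts for the cost of selecting it.

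These results are statistical and concern squared loss. Theorem 3.1 is about a global minimizer of a nonconvex objective. The estimator of Section 4 uses the input marginal and is not claimed to be efficient. We leave open when gradient methods attain these guarantees.

## A Appendix

### A.1 Preliminaries

For a finite sequence $s=(g_1,\dots,g_T)$, let $Q_s$ be its empirical distribution and put $A_s=A_{Q_s}$. We use five standard facts.

**(F1) Change of measure.** We have $\mathbb E_Q\varphi\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^\varphi$. If $Q(E)\ge1/2$, then $P(E)\ge\frac14e^{-2\mathrm{KL}(Q\|P)}$.

**(F2) Matrix Hoeffding inequality** (Tropp, 2012, with dilation). If the $A_g$ are $N\times N$ contractions and $s\sim Q^{\otimes T}$, then
$$\Pr(\|A_s-A_Q\|_{op}>t)\le2Ne^{-Tt^2/32}.$$
This also applies on $\mathcal W$, because repeated irreducible blocks do not change the operator norm.

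**(F3) Information projection** (Csiszár, 1975). Let $\mathcal C$ be a convex set of distributions, closed in total variation, with an element of finite divergence from $P$. Then $\mathrm{KL}(\cdot\|P)$ has a unique minimizer $P^*$ on $\mathcal C$, and
$$\mathrm{KL}(Q\|P^*)\le\mathrm{KL}(Q\|P)-\mathrm{KL}(P^*\|P)\qquad(Q\in\mathcal C).$$

**(F4) Gaussian concentration.** An $a$-Lipschitz function of a standard Gaussian vector exceeds its mean, or its median, by more than $at$ with probability at most $e^{-t^2/2}$. The expected maximum of $J$ such functions is at most their largest mean plus $a\sqrt{2\log J}$.

**(F5) Fano's inequality.** Suppose $J\ge16$ regression functions are $\delta$-separated, and each data law has KL divergence at most $\frac14\log J$ from one fixed law. Then every estimator has risk at least $\delta^2/8$ at one of them.

When applying (F5), we use labels $\pm1$ in the random design and $\sigma=1$ in the fixed design. In both cases, the divergence from a reference function $f_0$ with $\sup|f_0|\le1/2$ is at most $2n\|f-f_0\|^2$.

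### A.2 A uniform Gaussian inequality

In this subsection, $(A_g)$ is any measurable family of $N\times N$ contractions, with $N\ge3$.

**Lemma A.1 (Covering).** *For any distribution $P'$, any $\beta\ge0$ and any $\varepsilon\in(0,1]$, the set $\{A_Q:\mathrm{KL}(Q\|P')\le\beta\}$ is covered by at most $\exp(2+C\beta\varepsilon^{-2}\log N)$ operator-norm balls of radius $\varepsilon$.*

*Proof.* Take elements $A_{Q_j}$ of the set at pairwise distances greater than $\varepsilon$. Let $T=\lceil128\varepsilon^{-2}\log(4N)\rceil$. The events $\{s:\|A_s-A_{Q_j}\|_{op}\le\varepsilon/2\}$ are disjoint.

By (F2), the $j$th event has probability at least $1/2$ under $Q_j^{\otimes T}$. By (F1), it has probability at least $\frac14e^{-2T\beta}$ under $P'^{\otimes T}$. So there are at most $4e^{2T\beta}$ elements, and a maximal family gives the cover. ∎

**Lemma A.2 (Uniform Gaussian inequality).** *Let $\xi$ be standard Gaussian in $\mathbb R^N$ and $\gamma\in(0,1/4]$. There is a random variable $Z\ge0$ with $\mathbb EZ^2\le2$ such that, simultaneously for all $Q$,*
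$$|A_Q\xi|\le(1+\gamma)\|A_Q\|_F+C\gamma^{-1}\sqrt{\kappa(Q)\log N}+Z .$$

*Proof.* Put $L=\lceil\log_2N\rceil$ and $\varepsilon_k=\gamma2^{-k}$. Fix a cover from Lemma A.1 for each choice of its parameters.

**Step 1 (Multiscale description).** Consider $Q$ with $\kappa(Q)<\infty$. Put $A=A_Q$ and $m=\lfloor\kappa(Q)\rfloor$, so that $\mathrm{KL}(Q\|P)\le m$.

We construct nested closed convex sets $\mathcal C_k$ containing $Q$. Let $P_k$ be the information projection of $P$ on $\mathcal C_k$. Start with $\mathcal C_{-1}$ equal to all distributions, so $P_{-1}=P$. For $k\ge0$, set
$$\beta_k=\inf\{\mathrm{KL}(Q'\|P_{k-1}):\ \|A_{Q'}-A\|_{op}\le\varepsilon_k\}.$$
Taking $Q'=Q$ and using (F3) gives $\beta_k\le m$. Let $\bar\beta_k$ be the smallest multiple of $1/L$ strictly above $\beta_k$. It has at most $mL+1$ possible values.

The cover with parameters $(P_{k-1},\bar\beta_k,\varepsilon_k)$ has a center $B_k$ with $\|B_k-A\|_{op}\le2\varepsilon_k$. Define
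$$\mathcal C_k=\{Q'\in\mathcal C_{k-1}:\ \|A_{Q'}-B_k\|_{op}\le2\varepsilon_k\}.$$
Now $P_{k+2}\in\mathcal C_{k-1}$, and $\|A_{P_{k+2}}-A\|_{op}\le4\varepsilon_{k+2}=\varepsilon_k$. By (F3),
$$\beta_k\le\mathrm{KL}(P_{k+2}\|P_{k-1})\le\mathrm{KL}(P_{k+2}\|P)-\mathrm{KL}(P_{k-1}\|P).$$
Each $\mathrm{KL}(P_k\|P)$ is at most $m$. The sum therefore telescopes, giving $\sum_{k=0}^L\bar\beta_k\le3m+2$.

The *description* $\omega_k=(m,\bar\beta_0,B_0,\dots,\bar\beta_k,B_k)$ determines $\mathcal C_k$ and $P_k$. Give it length
$$\ell_k=m+\sum_{i=0}^k\big[1+\log(mL+1)+\log(\text{size of the cover used at level }i)\big].$$
Summed over all possible descriptions at all levels, the weights $e^{-\ell_k}$ total at most $\sum_{m\ge1}e^{-m}\sum_{k\ge0}e^{-k-1}\le1$. Lemma A.1 and the telescoping bound give
$$\sum_{k=0}^L4^{-k}\ell_k\le C\Big(m+\log(mL+1)+\gamma^{-2}\log N\sum_{i=0}^L\bar\beta_i\Big)\le C\gamma^{-2}m\log N.\tag{2}$$

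**Step 2 (Spectral layers).** Let $E_k$ be spanned by the left singular vectors of the matrices $B_i$, $i\le k$, whose singular values exceed $2^{-i}$. Put $E_{-1}=\{0\}$. Let $\Pi_k$ be the orthogonal projection onto $E_k\ominus E_{k-1}$, and let $n_k$ be its rank. Both are determined by $\omega_k$.

Since $\|B_k-A\|_{op}\le2\varepsilon_k$,
$$\Big\|\Big(I-\sum_{i\le k}\Pi_i\Big)A\Big\|_{op}\le2\cdot2^{-k},\qquad \|\Pi_kB_k\|_{op}\le5\cdot2^{-k}.\tag{3}$$
The second bound uses the first at level $k-1$, or $\|A\|_{op}\le1$ when $k=0$.

By Weyl's inequality, $n_k$ is at most the number of singular values of $A$ above $2^{-k-1}$. Summing a geometric series for each singular value gives
$$\sum_k4^{-k}n_k\le6\|A\|_F^2.\tag{4}$$

**Step 3 (One layer).** Fix a description $\omega=\omega_k$ that arises from some $Q$. Define
$$Z_\omega=\sup\{|\Pi_k(A_{Q'}-B_k)\xi|:\ Q'\in\mathcal C_k,\ \mathrm{KL}(Q'\|P)\le m\}.$$
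For a unit vector $v$ in the range of $\Pi_k$, let $Z_v$ be the supremum of $\langle v,(A_{Q'}-B_k)\xi\rangle$ over the same $Q'$. Both $Z_\omega$ and $Z_v$ are $2\varepsilon_k$-Lipschitz in $\xi$.

The term $\langle v,B_k\xi\rangle$ has mean zero. So (F1) and Jensen's inequality give, for $\theta>0$,
$$\theta\,\mathbb EZ_v\le m+\log\mathbb E\,\mathbb E_Pe^{\theta\langle A_g^\top v,\xi\rangle}\le m+\theta^2/2 .$$
Thus $\mathbb EZ_v\le\sqrt{2m}$. The unit sphere in the range of $\Pi_k$ has a $1/2$-net of size at most $5^{n_k}$, and $Z_\omega\le2\max_vZ_v$ over this net. By (F4),
$$\mathbb EZ_\omega\le C(\sqrt m+\varepsilon_k\sqrt{n_k}).$$

The function $|\Pi_kB_k\xi|+Z_\omega$ is $6\cdot2^{-k}$-Lipschitz, and $\mathbb E|\Pi_kB_k\xi|\le\|\Pi_kB_k\|_F$. Apply (F4) with failure probability $e^{-\ell_k-2}$, and take a union bound over descriptions. Also $\Pr(|\xi|>N)\le1/N$.

With probability greater than $1/2$, we therefore have $|\xi|\le N$ and, for every $Q$ and every $k\le L$,
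$$|\Pi_kA\xi|\le\|\Pi_kA\|_F+C\big(\gamma2^{-k}\sqrt{n_k}+\sqrt m+2^{-k}\sqrt{\ell_k}\big).$$
Here we used $\|\Pi_kB_k\|_F\le\|\Pi_kA\|_F+2\varepsilon_k\sqrt{n_k}$.

**Step 4 (Summing the layers).** The layers are orthogonal. By (3), the component of $A\xi$ outside $E_L$ has norm at most $2$. Minkowski's inequality, (2) and (4) give
$$|A\xi|\le(1+C\gamma)\|A\|_F+C\gamma^{-1}\sqrt{m\log N}.$$
Rescale $\gamma$ by an absolute constant. The function
$$\xi\mapsto\sup_Q\big\{|A_Q\xi|-(1+\gamma)\|A_Q\|_F-C\gamma^{-1}\sqrt{\kappa(Q)\log N}\big\}$$
is then $1$-Lipschitz with a nonpositive median. Its positive part $Z$ satisfies $\mathbb EZ^2\le2$ by (F4). ∎

### A.3 Proof of Theorem 3.1

Write $A=A_Q$. After minimizing over $h$, multiplying by $n$ and subtracting $\sigma^2|\xi|^2$, the objective becomes
$$F(Q)=b(Q)+2\sigma\langle(I-AA^\top)f,\xi\rangle-\sigma^2|A^\top\xi|^2+n\,\mathrm{Reg}(Q).$$
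The loss is $n\mathcal L(\hat h_Q,Q)=b(Q)+\sigma^2|A^\top\xi|^2$.

**The cross term.** Put $z_{g,g'}=f-A_gA_{g'}^\top f$. Under $Q\otimes Q$, its mean is $(I-AA^\top)f$ and its mean squared norm is $2b(Q)$. Apply (F1) to
$$\varphi(g,g')=-\theta\langle z_{g,g'},\xi\rangle-\tfrac12\theta^2|z_{g,g'}|^2,\qquad\theta=\frac{\gamma}{2\sigma}.$$
The variable $Z'=\log\mathbb E_{P\otimes P}e^\varphi$ does not depend on $Q$, and $\mathbb EZ'\le0$ by Jensen's inequality. For all $Q$, we obtain
$$-2\sigma\langle(I-AA^\top)f,\xi\rangle\le\gamma b(Q)+\frac{4\sigma^2}\gamma\big(2\mathrm{KL}(Q\|P)+Z'\big).$$

**The noise term.** Apply Lemma A.2 to the matrices $A_g^\top$ with parameter $\gamma/10$. Squaring, and using $(a+a')^2\le(1+t)a^2+(1+t^{-1})a'^2$ with $t=\gamma/10$, gives
$$2|A^\top\xi|^2\le(2+\gamma)\|A\|_F^2+C\gamma^{-3}\kappa(Q)\log n+C\gamma^{-1}Z^2 .$$

**Conclusion.** If $C_0$ is large enough, the two bounds imply, simultaneously for all $Q$,
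$$(1-\gamma)\,n\mathcal L(\hat h_Q,Q)\le F(Q)+\frac{\sigma^2}{\gamma}(CZ^2+4Z').$$
Apply this at $\hat Q$. For any deterministic $Q$, we have $F(\hat Q)\le F(Q)$ and
$$\mathbb EF(Q)=b(Q)+(1+\gamma)\sigma^2\|A_Q\|_F^2+C_0\gamma^{-3}\sigma^2\kappa(Q)\log n .$$
Take expectations and use $(1+\gamma)/(1-\gamma)\le1+4\gamma$. ∎

### A.4 Proof of Theorem 4.1

The map $\Phi h=h\sqrt p$ is an isometry from $L^2(\mu)$ into $L^2(\lambda)$, on which the $A_g$ are orthogonal. Write $\|\cdot\|_\lambda$ for the norm of the latter space. If $\sup|h|\le1$, then
$$\|A_g\Phi h-\Phi h_g\|_\lambda\le\eta(g),\qquad\|A_Q\Phi h-\Phi h_Q\|_\lambda\le\eta(Q).\tag{5}$$

For $\varepsilon\ge n^{-1/2}$, let
$$\mathcal U_\varepsilon=\{h\in\mathcal H:\ c(h,Q)<\varepsilon^2\text{ for some }Q\}.$$
These are the functions that are easy to learn with some augmentation. The key fact is that their union is also easy to learn.

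**Lemma A.3 (Counting).** *For $r\ge80\varepsilon$, an $r/2$-separated subset of $\mathcal U_\varepsilon$ in a ball of radius $r$ has at most $e^{C_1n\varepsilon^2}$ elements.*

*Proof.* Let $h_1,\dots,h_J$ be such a set, with witnesses $Q_1,\dots,Q_J$. Call a finite sequence $s$ *good for $j$* if
$$\|(A_s-A_{Q_j})|_{\mathcal W}\|_{op}\le\tfrac18,\qquad\|(h_j)_{Q_s}-h_j\|\le4\varepsilon,\qquad\eta(Q_s)\le4\varepsilon .$$

**Good sequences are likely.** Put $T_j=\lceil C\log N+V(h_j,Q_j)/\varepsilon^2\rceil$ and draw $s\sim Q_j^{\otimes T_j}$. By (F2), the first condition fails with probability at most $1/4$. Moreover,
$$\mathbb E\|(h_j)_{Q_s}-h_j\|^2=\|(h_j)_{Q_j}-h_j\|^2+\frac{V(h_j,Q_j)}{T_j}\le2\varepsilon^2,\qquad\mathbb E\,\eta(Q_s)^2\le\varepsilon^2 .$$
By Markov's inequality, $s$ is good for $j$ with probability at least $1/2$.

Let $\bar P=\sum_{T\ge1}2^{-T}P^{\otimes T}$, a distribution on finite sequences. The last two terms of $c(h_j,Q_j)$ give
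$$\mathrm{KL}(Q_j^{\otimes T_j}\|\bar P)\le T_j\kappa(Q_j)\le Cn\varepsilon^2 .$$
By (F1) and $n\varepsilon^2\ge1$, we get $\bar P(s\text{ is good for }j)\ge e^{-Cn\varepsilon^2}$.

**Each sequence is good for few indices.** Fix $s$ and an index $i$ for which it is good. Suppose $s$ is good for distinct $j,l$, and put $u=\Phi(h_j-h_l)$.

By (5), $A_s$ moves each of $\Phi h_j$ and $\Phi h_l$ by at most $8\varepsilon$. Hence $\|A_su\|_\lambda\ge\|u\|_\lambda-16\varepsilon$. Since $u$ is within $2\varepsilon$ of $\mathcal W$,
$$\|(A_s-A_{Q_i})u\|_\lambda\le\tfrac18\|u\|_\lambda+4\varepsilon .$$
Using (5) again,
$$\|(h_j)_{Q_i}-(h_l)_{Q_i}\|\ge\tfrac78\|u\|_\lambda-22\varepsilon\ge\tfrac{7}{16}r-22\varepsilon\ge r/8 .$$
Because $\varepsilon_n(Q_i)<\varepsilon$, the sequence $s$ is good for at most $e^{D(Q_i,\varepsilon)}\le e^{n\varepsilon^2}$ indices.

Averaging the number of good indices under $\bar P$ gives $Je^{-Cn\varepsilon^2}\le e^{n\varepsilon^2}$. ∎

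**The estimator.** For $j\ge0$, put $\delta_j=2^jn^{-1/2}$. Let $S_j$ be a maximal subset of $\mathcal U_{\delta_j}$ with pairwise distances greater than $160\delta_j$.

Lemma A.3 lets us repeatedly cover the part of $\mathcal U_{\delta_j}$ in a ball by balls of half the radius. So a ball of radius $2^a\cdot80\delta_j$ contains at most $e^{aC_1n\delta_j^2}$ points of $S_j$. In particular, $S_j$ is finite. Summing over dyadic shells around $f$ gives
$$\sum_{h\in S_j}e^{-n\|h-f\|^2/256}\le e^{C_1n\delta_j^2}+\sum_{a\ge1}e^{n\delta_j^2((a+1)C_1-25\cdot4^a)}\le e^{C_2n\delta_j^2}.\tag{6}$$

Let $\hat f$ minimize
$$\frac1n\sum_i(h(X_i)-Y_i)^2+C_3\delta_j^2$$
over $j\ge0$ and $h\in S_j$. The minimum exists because the loss is bounded and the penalty tends to infinity.

**Its risk.** The variable $\Delta_h=(h(X)-Y)^2-(f(X)-Y)^2$ satisfies
$$|\Delta_h|\le4,\qquad\mathbb E\Delta_h=\|h-f\|^2,\qquad\mathbb E\Delta_h^2\le16\|h-f\|^2 .$$
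Let $\bar\Delta_h$ be its sample mean. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$\mathbb E\exp\Big(\frac n{64}\big(\tfrac12\|h-f\|^2-\bar\Delta_h\big)\Big)\le e^{-n\|h-f\|^2/256}.$$
Put
$$W=\sup_{j,\,h\in S_j}\big\{\tfrac12\|h-f\|^2-\bar\Delta_h-C_3\delta_j^2\big\}.$$
By (6), $\mathbb Ee^{nW/64}\le\sum_je^{(C_2-C_3/64)4^j}\le1$ when $C_3$ is large. Hence $\mathbb EW\le0$.

For every $j$ and $h'\in S_j$, the definition of $\hat f$ gives
$$\tfrac12\|\hat f-f\|^2\le W+\bar\Delta_{h'}+C_3\delta_j^2 .$$
Given $(h,Q)$ of finite cost, choose the least $j$ with $\delta_j^2>c(h,Q)$. Since $c(h,Q)\ge1/n$, we have $\delta_j^2\le4c(h,Q)$. Choose $h'\in S_j$ within $160\delta_j$ of $h$ and take expectations. ∎

### A.5 Proof of Theorem 4.2

We run the random walk generated by $Q$ for as long as the target remains nearly unchanged. We then show that the resulting averaged class is no more complex than the informed problem. Put
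$$\varepsilon^2=2^{19}M_n(Q,\tau)+3/n .$$
Assume first that $\tau>0$, and let $m=\varepsilon^2/\tau$.

Let $Q'$ be the equal mixture of $Q$ and its image under inversion, and put $A=A_{Q'}$. This operator is a self-adjoint contraction on $L^2(\lambda)$, and $\eta(Q')=\eta(Q)$.

Let $Q_m$ be the law of a product of independent draws from $Q'$, where the number of factors equals $k\ge0$ with probability $m^k/(m+1)^{k+1}$. Then
$$A_{Q_m}=(I+m(I-A))^{-1}.$$
By convexity and data processing, each nonempty product has divergence at most $\mathrm{KL}(Q\|U)$ from $U$. Since $P=(\delta_e+U)/2$, convexity gives
$$\mathrm{KL}(Q_m\|P)\le\log2+\mathrm{KL}(Q\|U).\tag{7}$$

**Step 1 (Bias).** The spectral theorem gives $I-A_{Q_m}\preceq m(I-A)$. Equivalently, for all $u\in L^2(\lambda)$,
$$\mathbb E_{Q_m}\|A_gu-u\|_\lambda^2\le m\,\mathbb E_Q\|A_gu-u\|_\lambda^2 .$$
Taking $u=\sqrt p$ gives $\eta(Q_m)\le\varepsilon$.

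For $u=\Phi f$, the right side is at most $4m\tau$ by (5). Another use of (5) gives $\mathbb E_{Q_m}\|f_g-f\|^2\le10\varepsilon^2$.

**Step 2 (Averaging creates invariance).** Write $\mathcal E(v)=\mathbb E_{Q'}\|v_g-v\|^2$. We claim that, for $u\in\mathcal H$ and $v=u_{Q_m}$,
$$\mathcal E(v)\le\|u\|^2/m+4\tau.\tag{8}$$
The geometric law gives the pointwise identity $v-u=m(v_{Q'}-v)$. Multiply it by $2v$ and integrate against $\mu$. This yields
$$m\,\mathcal E(v)=m\,\Gamma+2\int v(u-v)\,d\mu,\qquad\Gamma=\mathbb E_{Q'}\int(v_g^2-v^2)\,p\,d\lambda .$$
Symmetry of $Q'$ and invariance of $\lambda$ give
$$\Gamma=\tfrac12\,\mathbb E_{Q'}\int(v_g^2-v^2)(p-p_g)\,d\lambda,\qquad\mathbb E_{Q'}\int(v_g-v)^2p_g\,d\lambda=\mathcal E(v).$$
Now $|v_g^2-v^2|\le2|v_g-v|$ and $|p-p_g|=|\sqrt p-\sqrt{p_g}|\,(\sqrt p+\sqrt{p_g})$. By Cauchy–Schwarz,
$$\Gamma\le2\sqrt{\tau\,\mathcal E(v)}\le\tfrac12\mathcal E(v)+2\tau .$$
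Together with $2v(u-v)\le u^2/2$, this proves (8).

**Step 3 (Complexity).** We claim that, for $r\ge\varepsilon$, every $r/8$-separated subset of
$$\{h_{Q_m}:\ h\in\mathcal H,\ \|h-h_0\|\le2r\}$$
has at most $e^{n\varepsilon^2}$ elements.

Suppose instead that $h_1,\dots,h_J$ give such a subset with $\log J>n\varepsilon^2\ge3$. Put $u_j=(h_j-h_1)/2$ and $v_j=(u_j)_{Q_m}$. Both belong to $\mathcal H$, and $\|u_j\|\le2r$. The $v_j$ are $r/16$-separated. By (5) and (8),
$$\|v_j\|\le3r,\qquad\mathcal E(v_j)\le8\tau r^2/\varepsilon^2 .$$
Set $w_j=\varepsilon v_j/(16r)\in\mathcal H$. Then
$$\mathbb E_Q\|(w_j)_g-w_j\|^2\le2\mathcal E(w_j)\le\tau,$$
so $w_j\in\mathcal H(Q,\tau)$.

The $w_j$ are $\varepsilon/256$-separated, and $2n\|w_j\|^2\le n\varepsilon^2/4\le\frac14\log J$. By (F5), $M_n(Q,\tau)\ge2^{-19}\varepsilon^2$, contradicting the definition of $\varepsilon$. This proves the claim.

In particular, $\varepsilon_n(Q_m)\le\varepsilon$. Apply Theorem 4.1 to $(f,Q_m)$, using (1), (7) and Step 1. This gives the theorem with $\mathrm{KL}(Q\|U)$ in the price.

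**Step 4 (Exact invariance).** If $\tau=0$, replace $Q_m$ by Haar probability on the closed subgroup generated by the support of $Q$. By strong continuity of $g\mapsto A_g$, this subgroup fixes $\sqrt p$ and $\Phi f$. The quantities in Step 1 therefore vanish.

Averages over the subgroup are exactly invariant, so $\mathcal E(v_j)=0$ in Step 3. Finally, (7) follows from data processing, by multiplying by an independent Haar element of the subgroup. The rest of the argument is unchanged.

**Step 5 (Singular distributions).** Suppose $K_n<\infty$. Let $\tilde Q$ be the law of $g'g$, where $g'$ is uniform on $B$ and $g\sim Q_m$ is independent. Its density with respect to $U$ is at most $1/U(B)$, so $\kappa(\tilde Q)\le2+K_n$.

We have
$$\|A_{g'g}u-u\|_\lambda\le\|A_{g'}u-u\|_\lambda+\|A_gu-u\|_\lambda .$$
For $u=\sqrt p$ and $u=\Phi f$, the first term is at most $2\varepsilon$. So the bounds of Step 1 hold for $\tilde Q$ up to absolute constants.

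Also $h_{\tilde Q}=\bar h_{Q_m}$, where $\bar h\in\mathcal H$ is the average of $h$ over $B$, and $\|\bar h-h\|\le\varepsilon$. For $r\ge\varepsilon$, this averaging sends a ball of radius $r$ into the concentric ball of radius $2r$. Step 3 therefore gives $\varepsilon_n(\tilde Q)\le\varepsilon$. Applying Theorem 4.1 to $(f,\tilde Q)$ gives the bound with $K_n$. ∎

### A.6 Proof of Theorem 5.1

**Part (a).** Let $\mathcal X=[d]\times\mathbb F_2\times\mathbb F_2^k$. The group $G=\mathbb F_2^d\times\mathbb F_2^k$ acts by
$$(a,z)(i,t,x)=(i,\ t+a_i,\ x+z).$$
For $u\in(\mathbb F_2^k)^d$, let $Q_u$ be uniform on the subgroup $\{(a,z):a_i=u_i\cdot z\text{ for all }i\}$. This subgroup has index $2^d$. It has $2d$ orbits of equal size, labelled by $(i,\ t+u_i\cdot x)$. The function
$$f_u(i,t,x)=\alpha(-1)^{t+u_i\cdot x},\qquad\alpha^2=\frac{dk}{64n},$$
is constant on them.

Thus $b(Q_u)=0$ and $\mathrm{coll}(Q_u)=2d/n$ in the fixed design. In the random design, estimate the value on each orbit $O$ by $(2d/n)\sum_jY_j\mathbf 1\{X_j\in O\}$. This is unbiased with variance at most $2d/n$, so $M_n(Q_u,0)\le2d/n$.

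A Hamming ball of radius $d/2$ in $(\mathbb F_2^k)^d$ has at most $2^d2^{kd/2}$ points. Greedy packing gives at least $2^{kd/4}$ vectors $u$ that differ pairwise in at least $d/2$ coordinates. By orthogonality of characters, their functions are $\alpha$-separated.

Each data law has divergence at most $2n\alpha^2=dk/32\le\frac14\log2^{kd/4}$ from the law with $f_0=0$. Now (F5) gives the lower bound $\alpha^2/8$.

**Part (b).** Let $s$ be a positive multiple of $32$, and put $M=\Lambda s$. Take
$$\mathcal X=[M]\times\{\pm1\}\times[s^2/128],\qquad n=|\mathcal X|=s^2M/64,$$
and let $G$ be its full permutation group. Define
$$\psi_j(i,t,x)=t\,(1-2\cdot\mathbf 1\{i=j\}),\qquad j\in[M].$$
These functions have mean zero, norm one and pairwise inner products $1-4/M$.

Let $U_j$ be uniform on the permutations that preserve $\psi_j$. Then $A_{U_j}$ is the orthogonal projection onto $\mathrm{span}(1,\psi_j)$. For $J\subset[M]$ of size $s$, put
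$$P=\frac1M\sum_{j=1}^MU_j,\qquad Q_J=\frac1s\sum_{j\in J}U_j,\qquad f_J=\frac1{2s}\sum_{j\in J}\psi_j .$$
Since $Q_J\le\Lambda P$, we have $\mathrm{KL}(Q_J\|P)\le\log\Lambda$. The inner products give
$$A_{Q_J}f_J=\Big(1-\frac{4(s-1)}{sM}\Big)f_J .$$
Hence $\|A_{Q_J}f_J-f_J\|^2\le4/M^2=\frac14\Lambda^{-4/3}n^{-2/3}$.

The matrix $A_{Q_J}$ is an average of rank-two orthogonal projections. It is therefore symmetric, and $\|A_{Q_J}\|_F^2\le2$. So $\mathrm{coll}(Q_J)\le2/n$, and at most $2048$ singular values are at least $1/32$.

Consider an $r/8$-separated subset of the image of a ball of radius $r$. It remains $r/16$-separated after projection onto these leading singular directions. A volume bound gives $D(Q_J,\varepsilon)\le C$ for every $\varepsilon$, so $\varepsilon_n(Q_J)^2\le C/n$.

Finally, fix $s$ disjoint pairs in $[M]$, and let $J$ choose one element from each. The Varshamov–Gilbert bound gives at least $e^{s/8}\ge16$ such sets that differ pairwise in at least $s/4$ choices. With $f_0(i,t,x)=t/2$,
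$$\|f_J-f_{J'}\|^2\ge\frac1{2sM},\qquad2n\|f_J-f_0\|^2=\frac{2n}{sM}=\frac s{32}.$$
By (F5), every estimator has worst-case risk at least
$$\frac1{16sM}=\frac{\Lambda^{-1/3}n^{-2/3}}{256}.\qquad∎$$
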